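# One Rational Filter Makes Blurring Mean-Shift Simulate Any Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalised Gaussian blurring mean-shift (GGBMS) clusters a dataset by repeatedly applying a filter $\phi(\mathbf P)$ to it, where $\mathbf P$ is the random-walk matrix of the current data. The standard filters give nearly the same clusterings, and it was left open how much a well designed filter can achieve. We show that the family is universal, with polynomial overhead. Take any clustering rule that a Boolean circuit of size $S$ computes from the pairwise distances. There are one bandwidth and one rational filter, obeying the usual convergence conditions, with which GGBMS returns exactly the partition given by that rule. This holds in every dimension, for every dataset of $N$ points in general position whose squared distances are integers up to $M$. The degree of the filter and the number of iterations are polynomial in $N$, $M$ and $S$. Consequently, on finely rounded data, filter design alone approaches the best risk of any distance-based method. We also show that universality fails, already for three points, if $\mathbf P$ is not recomputed. The results assume exact arithmetic.

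---

Blurring mean-shift [9, 7, 3] moves every data point to a weighted average of the data and then starts again from the moved points. Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)^T$ be the $N\times D$ data matrix and $d_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$. A bandwidth $\sigma$ defines the affinities $w_{ij}=e^{-d_{ij}/2\sigma^2}$, the diagonal matrix $\mathbf D$ of their row sums, and $\mathbf P=\mathbf D^{-1}\mathbf W$. Carreira-Perpiñán [4] extended the basic update $\mathbf X\leftarrow\mathbf{PX}$ to

$$\mathbf X\leftarrow\phi(\mathbf P(\mathbf X))\,\mathbf X \tag{1}$$

for a scalar function $\phi$. He asked how much the clustering depends on $\phi$, and found experimentally that explicit, implicit and exponential filters are interchangeable except for their speed. He closed with the problem of designing filters that are optimal for clustering.

That problem requires knowing which clusterings are within reach of (1), and one might expect few to be. The iteration has no memory, no counter and no names for the points. It treats each eigenvalue of $\mathbf P$ without regard to the others, and a convergent filter can only damp the corresponding component.

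We prove that these restrictions cost only a polynomial factor: any efficient distance-based clustering algorithm can be compiled into a filter of polynomial degree. We first fix the setting (section 1) and state the results (section 2). We then show that recomputing $\mathbf P$ is essential (section 3), and discuss the cost (section 4) and earlier work (section 5). The proofs are in the appendices.

## 1. Filters, datasets and clustering rules

**Filters.** Call $\phi$ *admissible* if $\phi(1)=1$ and $|\phi(\lambda)|<1$ on $[0,1)$, so that it meets the convergence conditions of [4]. Our filters combine the implicit filters of that paper:

$$\phi(\lambda)=a_0+\sum_{k=1}^{J}\frac{a_k}{1+\eta_k(1-\lambda)},\qquad \eta_k>0. \tag{2}$$

We iterate (1) with $\phi$ and $\sigma$ fixed, and stop after the first iteration that moves no point by more than $\sigma$. This test takes the place of the entropy test of [3, 4]. The output clusters are the connected components of the graph joining final points closer than $\sigma$.

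**Trees.** For $R>0$, the *components at scale $R$* are those of the graph joining points closer than $R$. As $R$ grows they merge and form the single-linkage tree, which is binary if the distances are distinct. By a *node* we always mean an internal node. A node $v$ merging sets $A$ and $B$ has a *height* $\ell_v$, the distance between the two sets. It also has an *offset* $\mathbf c_v=\mathbf m(B)-\mathbf m(A)$, where $\mathbf m$ denotes the centroid. The tree and the offsets determine the data up to translation:

$$\mathbf x_i=\mathbf m(\mathbf X)+\sum_v\chi_v(i)\,\mathbf c_v. \tag{3}$$

Here $\chi_v$ equals $-|B|/|A\cup B|$ on $A$, $|A|/|A\cup B|$ on $B$, and $0$ elsewhere.

**Datasets.** Let $\mathcal X(N,M)$ consist of the datasets of $N\ge2$ points, in any dimension, that satisfy:

- **(G1)** $d_{ij}\in\{1,\dots,M\}$ for all $i\ne j$.
- **(G2)** The numbers $d_{ij}$, $i<j$, are distinct, and so are the sums of two different ones.
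- **(G3)** No offset is zero.

The first condition describes digital data. The other two express general position, and a few random low-order bits enforce them. If independent uniform variables on $\{1,\dots,L\}$ are added to the coordinates of any integer dataset, the result has distinct points and satisfies (G2) and (G3) with probability $1-O(N^5/L)$ (appendix B).

**Rules.** A *clustering rule of size $S$* is a circuit of $S\geq1$ two-input NAND gates that reads the $d_{ij}$ in binary and returns labels $y_1,\dots,y_N\in\{1,\dots,N\}$. On $\mathcal X(N,M)$, the resulting partition must not depend on the order in which the points are listed.

For $N\ge3$ this can always be arranged by first ordering the points according to their sorted lists of distances. So every deterministic polynomial-time algorithm that works from distances gives a rule of polynomial size.

## 2. Analysis of expressive power

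**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $N$, $M$ and every clustering rule of size $S$, there are a bandwidth $\sigma$ and an admissible filter (2) of degree $J\le(NMS)^C$ such that, on every $\mathbf X\in\mathcal X(N,M)$, GGBMS stops within $(NMS)^C$ iterations and returns the partition given by the rule.*

*Given $\delta\in(0,1)$, we can also require, with the same bounds, that the final clusters have diameters below $\delta\sigma$ and mutual distances above $\sigma/\delta$, and keep them for $1/\delta$ further iterations.*

The filter has polynomially many coefficients and is chosen before the data are seen. It is correct on every dataset in the class because the iteration itself executes the circuit.

**Corollary 2.** *Let $\mathbf X$ be random, with a density on $\mathbb R^{N\times D}$. Let $F$ be any measurable clustering method that depends only on the distances, and not on the order of the points. For every $\delta>0$ there are a grid, a bandwidth and an admissible polynomial filter such that GGBMS, run on $\mathbf X$ rounded to the grid, returns $F(\mathbf X)$ with probability at least $1-\delta$.*

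These results answer the questions of [4] about clustering quality as follows.

- **How different can the results be?** As different as those of any two clustering rules. The agreement seen in [4] is a property of the particular filters tested there.
- **How good is an optimal filter?** Fix any distribution of labelled datasets in which $\mathbf X$ has a density, and any bounded loss. By corollary 2, admissible filters come arbitrarily close to the least expected loss of all methods $F$. For example, they can reproduce with high probability the partition of non-blurring mean shift, whose consistency is studied in [2].
- **What guarantees are available at polynomial degree?** Every guarantee that a rule of polynomial size has on $\mathcal X(N,M)$, such as an approximation ratio or exact recovery of a planted partition.

The proof has three parts.

1. At small bandwidth, (1) multiplies each offset $\mathbf c_v$ by a function of $\ell_v$ that we are free to choose. Shrinking the whole dataset at every iteration turns its scale into a clock, so one filter can apply a different function each time.
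2. Suitable rescalings rotate the tree. By such rotations we fold any dataset onto a line, while its original geometry survives in small deviations from that line.
3. The nodes then read the $d_{ij}$ one at a time and evaluate the circuit, using the digits of a common scale factor as memory. Finally they move each point to the position given by its label.

## 3. Relation with spectral clustering

If $\mathbf P$ is computed once and then frozen, any number of iterations gives $\psi(\mathbf P)\mathbf X$ for some function $\psi$. In [4], the recomputation of $\mathbf P$ is singled out as what separates GGBMS from spectral clustering and from surface smoothing [15], and it is credited with faster convergence. It also changes what can be computed.

**Proposition 3.** *Let $\mathbf X$ be three non-collinear points with $d_{12}<d_{23}<d_{13}$. There is $c>0$ such that, for every bandwidth and every real function $\psi$, the dataset $\tilde{\mathbf X}=\psi(\mathbf P)\mathbf X$ satisfies $\|\tilde{\mathbf x}_1-\tilde{\mathbf x}_3\|\ge c\,\operatorname{diam}\tilde{\mathbf X}$.*

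Thus frozen filters cannot produce arbitrarily tight clusters $\{1,3\},\{2\}$. For the points $(0,0),(2,0),(3,2)$, for instance, theorem 1 shows that GGBMS can.

The proof of theorem 1 also identifies the small-bandwidth limit of the spectral picture. The vectors $\chi_v$ in (3) play the role of the eigenvectors. One implicit update with step size $\eta=e^{R^2/2\sigma^2}$ collapses the single-linkage components at scale $R$ (lemma A.2).

## 4. Computational cost

An iteration with the filter (2) solves $J$ linear systems and takes $O(J(N^3+N^2D))$ arithmetic operations. The whole run is therefore polynomial in the operation count used in [4].

This does not make the construction practical. The bandwidth is very small, the $\eta_k$ are very large, and we give no polynomial bound on the precision needed. The bounds are polynomial in $M$ and not in $\log M$. The filter depends on $N$ and $M$, and it oscillates and takes negative values. The degree in corollary 2 is not controlled.

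## 5. Related work

The blurring update is due to Fukunaga and Hostetler [9]. Its convergence was studied by Cheng [7], Chen [6], and Yamasaki and Tanaka [17]. Carreira-Perpiñán found the order of convergence on Gaussian data, first for the basic update [3] and then for general filters [4]. These works describe the behaviour of given updates. We know of no earlier characterisation of the clustering rules that the family can realise.

The closest results on expressive power concern neural networks. Wang and Zhang [16] show that, on one fixed graph with simple spectrum, a polynomial filter can turn a signal containing every frequency into any target. In our problem the graph depends on the input, and one filter must serve all inputs.

Gaussian averaging is also closely related to self-attention. Agrachev and Letrouit [1] prove that generic equivariant layers can interpolate finite collections of point sets. Marcotte and Bruna [11] achieve interpolation with two frozen random attention blocks. In both cases the sequence of layers is fitted to the given collection. Looped transformers can run programs [10], with the help of positional encodings, scratch coordinates and feed-forward layers. Iteration (1) has none of these, and it has no weight matrices. Chazelle [5] shows that averaging dynamics can be Turing complete when the rule generating the graph may be designed, whereas our graph is the standard Gaussian one.

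Several ingredients of the proof are known. Expansion (3) is a mass-weighted form of Murtagh's Haar transform of a dendrogram [12]. Lemma A.2 is an elementary case of the separation of time scales in Markov chains with exponentially small rates [8]. Keeping discrete state in base-4 digits follows Siegelmann and Sontag [14]. The new element is the use of tree rotations to gather the geometry of unlabelled points with polynomially many thresholds.

## 6. Conclusion

With a single bandwidth and a single admissible rational filter, GGBMS reproduces any distance-based clustering rule on digital data in general position, at polynomial overhead. The convergence conditions therefore place no limit on clustering quality, although freezing $\mathbf P$ does. Any limitation of GGBMS on such data must come from further constraints, such as low degree, monotonicity or bounded precision. Determining what remains possible under these constraints is the natural next form of the design problem.

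## A. Proof of the simulation theorem

Throughout, "polynomial" means bounded by a fixed power of $NMS$. Update (1) commutes with isometries. Up to congruence $\mathcal X(N,M)$ is finite, so every limit below is uniform over the inputs. We work modulo translations.

### A.1. From programs to filters

A *step* is specified by a piecewise constant function $g$ on $(0,\infty)$ with finitely many breakpoints, called *thresholds*. It applies to a dataset that has a binary tree and no height equal to a threshold. It replaces each $\mathbf c_v$ in (3) by $g(\ell_v)\mathbf c_v$. The resulting dataset may have a different tree.

A *program* is a finite sequence of steps. Its *size* is the number of steps plus the total number of thresholds.

**Theorem A.1.** *For every rule there is a program of polynomial size that applies to every $\mathbf X\in\mathcal X(N,M)$ and keeps the points distinct before its last step. It leaves each point $i$ within $1/10$ of $y_i\hat{\mathbf u}$, where $\hat{\mathbf u}$ is a unit vector and the labels $y_i\in\{1,\dots,N\}$ describe the partition given by the rule.*

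We prove this in sections A.2–A.5. First we deduce theorem 1.

**Lemma A.2.** *Let $0<\omega<R$ and $\eta=e^{R^2/2\sigma^2}$. Suppose that the components of $\mathbf X$ are the same at all scales in $[R-\omega,R+\omega]$. Let $\boldsymbol\Pi$ average over each component with weights $\mathbf D_{ii}$. Then*
$$(\mathbf I+\eta(\mathbf I-\mathbf P))^{-1}=\boldsymbol\Pi+O(e^{-\omega R/4\sigma^2}),$$
*with a constant depending only on $N$.*

*Proof.* The left side equals $(1+\eta)^{-1}\sum_{k\ge0}(\eta/(1+\eta))^k\mathbf P^k$, so it is stochastic. Let it map $\mathbf f\in[-1,1]^N$ to $\mathbf z\in[-1,1]^N$. Then
$$\eta\sum_jw_{ij}(z_i-z_j)=\mathbf D_{ii}(f_i-z_i),\qquad 1\le\mathbf D_{ii}\le N. \tag{4}$$
Multiplying by $z_i$ and summing gives $\eta\sum_{i<j}w_{ij}(z_i-z_j)^2\le2N^2$. Each component is connected by edges with $\eta w_{ij}\ge e^{\omega R/2\sigma^2}$. Hence $\mathbf z$ is constant on it up to the stated error.

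Now sum (4) over one component. Internal edges cancel, and edges leaving it have $\eta w_{ij}\le e^{-\omega R/\sigma^2}$. So the weighted means of $\mathbf z$ and $\mathbf f$ on the component agree up to the stated error. ∎

*Proof of theorem 1.* Let $g_0,\dots,g_{T-1}$ be the program of theorem A.1, and let $\mathbf X^{(t)}$ be its datasets. Choose $0<a<1/2$ and $b>N$ so that all heights with $t<T$ lie in $(a,b)$. Choose $\kappa>0$ with $\kappa Nb<a/2$ and $\kappa|g_t|\le1$ for all $t$. Define
$$g(\ell)=\begin{cases}0,&\ell<\kappa^T/2,\\ \kappa\, g_t(\ell/\kappa^t),&\kappa^ta<\ell<\kappa^tb,\quad 0\le t<T,\\ 1,&\text{elsewhere.}\end{cases}$$
The listed intervals are disjoint. Repeating the single step $g$ therefore produces $\kappa^t\mathbf X^{(t)}$ for $t\le T$.

Let $R_1<\dots<R_J$ be the thresholds of $g$, and let $b_0=0,\ b_1=1,\dots,\ b_J=1$ be its successive values. Put $\rho_0=1$, $\rho_{J+1}=0$, and for $1\le k\le J$,
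$$\rho_k(\lambda)=\frac1{1+e^{R_k^2/2\sigma^2}(1-\lambda)}.$$
Define $\phi=\sum_{k=0}^Jb_k(\rho_k-\rho_{k+1})$. This has the form (2), and $\phi(1)=b_J=1$. For $\lambda<1$ the weights $\rho_k-\rho_{k+1}$ are positive and sum to one. Since $|b_k|\le1$ and $b_0=0$, the filter is admissible.

Let $\sigma\to0$. For $t<T$ the points of $\kappa^t\mathbf X^{(t)}$ are distinct and no height is a threshold. Uniformly near this dataset, $\mathbf D\to\mathbf I$. By lemma A.2, $\rho_k(\mathbf P)$ then tends to ordinary averaging over the components at scale $R_k$. That averaging deletes the terms of (3) with $\ell_v<R_k$, so (1) tends to the step $g$. By induction, the $t$-th iterate of GGBMS tends to $\kappa^t\mathbf X^{(t)}$ for all $t\le T$.

In iteration $t+1\le T$, the limiting diameter falls from more than $\kappa^ta$ to less than $\kappa^ta/2$. For small $\sigma$, none of these iterations triggers the stopping test.

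After $T$ iterations, the desired clusters have diameters below $\kappa^T/4$ and mutual distances above $3\kappa^T/4$. The whole dataset has diameter below $N\kappa^T$. For any dataset with these properties, the components at scale $R_1$ are the clusters, and there is a single component at scales $R_2,\dots,R_J$. By lemma A.2, an iteration then sends each cluster to one point of its convex hull, up to an error $O(e^{-c/\sigma^2})$ with $c>0$.

So from iteration $T+1$ on, for any fixed number of iterations, the cluster diameters are exponentially small. The displacements are exponentially small from iteration $T+2$ on. The algorithm stops at iteration $T+1$ or $T+2$, and all claims hold once $\sigma$ is small enough. ∎

### A.2. Tags and rotations

The program depends on a parameter $\varepsilon>0$, which is fixed at a small value at the end. Its size does not depend on $\varepsilon$.

Let $\mathcal O$ be the ring of real power series in $\varepsilon$ that converge near $0$. The *order* of an element is its order of vanishing at $0$, and the *units* are the elements of order zero.

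A *tagged dataset* is given by (3) on a binary tree, with
$$\mathbf c_v=\varepsilon^{-4\tau_v}\mathbf p_v,\qquad \mathbf p_v\in\mathcal O^D,\quad\mathbf p_v(0)\ne\mathbf 0.$$
The positive integers $\tau_v$ must increase strictly towards the root. We call $\tau_v$ the *tag* and $\mathbf p_v$ the *register* of $v$. Each child of $v$ has diameter $O(\varepsilon^{4-4\tau_v})$. For small $\varepsilon$ the given tree is therefore the single-linkage tree, and

$$\varepsilon^{4\tau_v}\ell_v=\|\mathbf p_v\|+O(\varepsilon^4). \tag{5}$$

Thresholds at half-integer powers of $\varepsilon$ reveal the tag of a node from its height. We say that a node *knows* a quantity if its tag and the step number determine that quantity. In one step, every node can take a known new tag and multiply its register by a known unit, provided that tags still increase towards the root. With further thresholds, it can also act on which of polynomially many possible values $\|\mathbf p_v(0)\|$ has.

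Our tags encode tuples of boundedly many integers, each of polynomial size, in lexicographic order. So there are polynomially many tags. The first entry, the *rank*, serves to keep the tags in order. We leave gaps between ranks so that a node can be placed between two others. Nodes for which no action is specified use the factor $1$. Procedures running in parallel are padded to the same length.

We now describe how the tree is changed. Let $v$ have children $A$ and $B$, and register $\mathbf q$ directed from $A$ to $B$. Let $A$ have children $A_1,A_2$, tag $\tau$, and register $\mathbf p$ directed from $A_1$ to $A_2$. Suppose that all tags inside $B$ are below $\tau$. Put
$$\mathbf u=\mathbf p(0),\qquad r=\|\mathbf u\|^2,\qquad h=\frac{|A_2|}{|A|},\qquad h'=\frac{|B|}{|A_1\cup B|}.$$
In a *rotation* with multiplier $\gamma\in\mathcal O\setminus\{0\}$, the node $v$ changes its offset to $\varepsilon^{-4\tau}\gamma\mathbf q$. Write $\mathbf f=h\mathbf p+\gamma\mathbf q$.

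**Lemma A.3.** *Suppose that $\tau$ and the step number determine $r$, an element $s\in\mathcal O$, and which of the following cases holds:*

- *(a) $\mathbf f(0)=s(0)\mathbf u$, with $s(0)\in(-1,1/2)\setminus\{0\}$.*
- *(b) $s=\varepsilon$ and $\mathbf f=\varepsilon\mathbf u+O(\varepsilon^2)$.*
- *(c) $s=1/2$, $\mathbf p=\mathbf u$ exactly, and $\mathbf f=\mathbf u/2+\varepsilon\mathbf c+O(\varepsilon^2)$ with $\langle\mathbf c,\mathbf u\rangle<0$.*

*Then the rotation replaces the two nodes by a lower node joining $A_1$ to $B$ and an upper node joining $A_1\cup B$ to $A_2$. Within two more steps, these can take new tags and the respective registers*
$$\tilde{\mathbf p}=\frac{\mathbf f}s,\qquad\tilde{\mathbf q}=\frac{\mathbf p-h'\mathbf f}{1-h's}. \tag{6}$$
*Both registers equal $\mathbf u$ at $\varepsilon=0$. In case (b) we assume that $h'$ is known. In the other cases the upper node learns it.*

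*Proof.* Measure lengths in units of $\varepsilon^{-4\tau}$. The sets $A_1,B,A_2$ have diameters $O(\varepsilon^4)$ and centroids at $\mathbf 0,\mathbf f,\mathbf p$. In each case $A_1$ and $B$ merge first, and the lower and upper heights are:

- (a) $|s(0)|\sqrt r$ and $\min(1,1-s(0))\sqrt r$, up to $O(\varepsilon)$;
- (b) $\varepsilon\sqrt r+O(\varepsilon^2)$ and $\sqrt r+O(\varepsilon)$;
- (c) $\sqrt r/2\mp\varepsilon|\langle\mathbf c,\mathbf u\rangle|/\sqrt r+O(\varepsilon^2)$.

A known threshold separates the two heights. In case (c) it is $\sqrt r/2$. The new offsets are $\mathbf f$ and $\mathbf p-h'\mathbf f$, and all other offsets are unchanged.

In the next step the two nodes take new tags and the registers $\mathbf f/s$ and $\mathbf p-h'\mathbf f$. At $\varepsilon=0$ the second has length $(1-h's(0))\sqrt r$. If $s(0)\ne0$, this reveals $h'$, which has at most $N^2$ possible values. One more step gives (6). ∎

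The linear map $(\mathbf p,\mathbf q)\mapsto(\tilde{\mathbf p},\tilde{\mathbf q})$ has determinant $-\gamma/(s(1-h's))$.

### A.3. Linear algebra on a line

A *line* is a subtree on $a\ge2$ ordered points, with $n=a-1$ nodes, that has the following properties:

- Node $k$ joins the first $k$ points to point $k+1$.
- All registers $\mathbf p_k$, directed towards point $k+1$, have the same value $\mathbf u$ at $\varepsilon=0$. We call $\mathbf u$ the *carrier*.
- The tag of node $k$ records $k$ and a tuple common to the line, its *kind*. The kind includes $a$ and $r=\|\mathbf u\|^2\in\{1,\dots,M\}$.

Write $\mathbf p$ for the list of registers. A matrix is *known* if the kind and the step number determine it.

**Lemma A.4.** *Let $\mathbf G\in GL_n(\mathcal O)$ be known, with $\mathbf G(0)\mathbf 1=\mathbf 1$. Polynomially many steps replace $\mathbf p$ by $\mathbf{Gp}$ and preserve the order of the points.*

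*Proof.* Rotate nodes $k$ and $k+1$, so that $h=h'=1/(k+1)$, and take $\gamma=s-h$. For $s(0)\in(0,h)$ or $s=-1/2$, case (a) applies. The result is a line in which points $k+1$ and $k+2$ have been exchanged. With $\mathbf z=\mathbf p_{k+1}-\mathbf p_k$, formula (6) becomes

$$(\mathbf p_k,\mathbf z)\mapsto(\mathbf p_k+\beta\mathbf z,\ \alpha\mathbf z),\qquad\alpha=\frac{h-s}{s(1-hs)},\quad\beta=\frac{s-h}s. \tag{7}$$

Write $[\alpha,\beta]$ for a map of this form. We claim that every $[\alpha,\beta]$, with $\alpha$ a unit and $\beta\in\mathcal O$, is a product of a bounded even number of these rotations.

On $(0,h)$, the function $\alpha(s)$ decreases from $\infty$ to $0$. Its logarithmic derivative is $-1/(h-s)-1/s+h/(1-hs)<0$. By the analytic inverse function theorem, one rotation attains any $\alpha\in\mathcal O$ with $\alpha(0)>0$. The choice $s=-1/2$ gives a negative $\alpha$. So at most two rotations attain any unit, and exactly two give a map $E$ with $\alpha=-1$.

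We have $E[1,\beta]E=[1,-\beta]$. Any product of rotations can be completed to a map $[1,\beta]$ by at most two more. Hence the inverse of a bounded product is again a bounded product.

Two maps with $\alpha\ne1$ commute only if they have the same ratio $\beta/(1-\alpha)$. In (7), this ratio tends to $1$ as $s\to0$ and to $0$ as $s\to h$. So some commutator equals $[1,\beta_0]$ with $\beta_0$ a nonzero real number. Conjugating it gives $[1,\beta]$ for every unit $\beta$. Every element of $\mathcal O$ is a sum of two units, so we obtain all $[1,\beta]$, and hence all $[\alpha,\beta]$.

It remains to make the length even. If $\alpha(0)>0$, then $[\alpha,\beta]$ is the square of $[\sqrt\alpha,\beta/(1+\sqrt\alpha)]$. Otherwise it is $E$ times such a square. This proves the claim, and an even number of exchanges restores the order of the points.

The maps $[\alpha,\beta]$ are exactly the matrices in $GL_2(\mathcal O)$ with row sums one. They include the swap of two adjacent registers, so we can apply them to any two registers in $O(n)$ steps.

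Multiplying the registers by the entries of $\mathbf{G1}$ takes one step, so we may assume $\mathbf{G1}=\mathbf 1$. Use the coordinates $\mathbf p_1$ and $\mathbf z_k=\mathbf p_k-\mathbf p_1$, $k\ge2$. Then $\mathbf G$ acts invertibly on the $\mathbf z_k$ and adds a combination of them to $\mathbf p_1$.

The pair $(1,k)$ lets us multiply $\mathbf z_k$ by a unit. A pair $(j,k)$ with $j,k\geq2$ gives $\mathbf z_k\mapsto(1-\xi)\mathbf z_k+\xi\mathbf z_j$ whenever $\xi(0)\ne1$. A bounded number of these operations gives any elementary row operation. Every column of an invertible matrix over $\mathcal O$ contains a unit, so Gaussian elimination yields any invertible action on the $\mathbf z_k$ in $O(n^2)$ row operations.

Finally, $[1,\beta]$ on the pair $(1,k)$ adds $\beta\mathbf z_k$ to $\mathbf p_1$. Its effect on the differences is invertible and can be undone as above. ∎

**Lemma A.5.** *Suppose that a line has $\mathbf p=\mathbf{KY}$, where $\mathbf Y$ is a list of $n$ constant vectors and $\mathbf K$ is a known matrix over $\mathcal O$. Suppose that $\mathbf K(0)=\mathbf 1\mathbf w^T\ne\mathbf 0$ and that $\det\mathbf K$ has order at most $2N$. Let $\mathbf K'$ be a known matrix over $\mathcal O$ with $\mathbf K'(0)=\mathbf K(0)$ and determinant of order $n-1$. Then polynomially many steps give $\mathbf p=\mathbf K'\mathbf Y$.*

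*The points undergo a known permutation that does not depend on $\mathbf K'$. If $\det\mathbf K$ has order $n-1$, the procedure is a single application of lemma A.4.*

*Proof.* We treat the registers as rows of $\mathbf K$, so the vectors in $\mathbf Y$ need not be independent. The rows $\mathbf p_1,\mathbf z_2/\varepsilon,\dots,\mathbf z_n/\varepsilon$ form a matrix $\mathbf U$ over $\mathcal O$, and $\det\mathbf K=\varepsilon^{n-1}\det\mathbf U$.

Suppose that $\mathbf U(0)$ is singular. Then there are real numbers $\xi_k$ with
$$\mathbf z^*=\varepsilon\xi_1\mathbf p_1+\sum_{k\ge2}\xi_k\mathbf z_k=O(\varepsilon^2),$$
and $\xi_2,\dots,\xi_n$ are not all zero because $\mathbf w\neq\mathbf 0$. Lemma A.4 lets us arrange that $\mathbf p_n-\mathbf p_{n-1}=\mathbf z^*$.

Rotate the last two nodes with $\gamma=\varepsilon-h$. Then $\mathbf f=\varepsilon\mathbf p_{n-1}+(\varepsilon-h)\mathbf z^*$, so case (b) applies and (7) holds with $s=\varepsilon$. The new matrix $\mathbf K$ is over $\mathcal O$ and has the same value at $0$. The order of its determinant is one less. After at most $2N$ such rounds, $\mathbf U$ is invertible over $\mathcal O$.

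Define $\mathbf U'$ from $\mathbf K'$ in the same way. The matrix $\mathbf V=\mathbf U'\mathbf U^{-1}$ is invertible over $\mathcal O$, and its first row is $(1,0,\dots,0)+O(\varepsilon)$. In the coordinates $(\mathbf p_1,\mathbf z_2,\dots,\mathbf z_n)$, the required map is $\boldsymbol\Delta\mathbf V\boldsymbol\Delta^{-1}$, where $\boldsymbol\Delta=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. Its entries lie in $\mathcal O$ and its determinant is a unit. At $\varepsilon=0$ it fixes $(1,0,\dots,0)^T$, which represents $\mathbf 1$ in these coordinates. Lemma A.4 applies. ∎

### A.4. Folding the dataset onto one line

From now on $\mathbf x_l$ denotes the *original* position of a point. Number the points of a line in their order along it. Suppose that its carrier is $\mathbf u=\mathbf x_j-\mathbf x_i$. Let $\mathbf e_2,\dots,\mathbf e_n$ be the differences $\mathbf x_l-\mathbf x_i$ with $l\ne i,j$, in order of $l$. The line is *standard*, of kind $(a,i,j,r)$, if

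$$\mathbf p_1=\mathbf u,\qquad\mathbf p_k=\mathbf u+\varepsilon\mathbf e_k\quad(k\ge2). \tag{8}$$

In terms of a basis of the formal differences of its points, the matrix in (8) has a determinant of order $n-1$. A standard line on two points has kind $(2,1,2,r)$, with either ordering of the points. By (G2), disjoint lines have different values of $r$, and so different kinds.

**Lemma A.6.** *A program of polynomial size turns every $\mathbf X\in\mathcal X(N,M)$ into one standard line.*

*Proof.* The first step gives each node a tag recording its squared height $\nu\in\{1,\dots,M\}$, with rank increasing in $\nu$. Its register is its original offset, which is nonzero by (G3). Call these nodes *untreated*.

We run rounds $\nu=1,\dots,M$. Before round $\nu$, each component of the graph $\{d_{ij}<\nu\}$ is a point or a standard line, and the remaining nodes are untreated. The round merges the two children of the node with squared height $\nu$, if there is one.

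We use four bands of ranks. From lowest to highest they hold ordinary lines, *raised* lines, a *waiting* chain, and untreated nodes. In the first three bands, rank increases with position.

*Attempts.* An *attempt* on a kind $\theta$ is made by a node $v$ whose children are points or lines and whose tag is determined by the step number. First, all lines of kind $\theta$ are raised. Let $\tau$ be the tag that the top node of such a line then has. Next, $v$ changes its offset to $\varepsilon^{1-4\tau}\mathbf p_v$.

If neither child of $v$ has kind $\theta$, the tree is unchanged. The node $v$ is then the only one with height of order $\varepsilon^{1-4\tau}$, and it returns to its previous state. We say that the attempt fails.

Otherwise let $A$ be the child of kind $\theta$, with $a$ points and carrier $\mathbf u$, and let $B$ be the other child. The move is a rotation with $\gamma=\varepsilon$ and $s=h=1/a$. If $a\ge3$, case (a) applies. If $a=2$, we check below that $A$ is standard and that

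$$\langle\mathbf p_v(0),\mathbf u\rangle\ne0. \tag{9}$$

We can then order the two points of $A$ so that case (c) applies.

The lower new node joins $B$ to the first $a-1$ points of $A$, and its register equals $\mathbf u$ at $\varepsilon=0$. For $k=a-2,\dots,1$ in turn, rotate the current lower node with node $k$ of $A$, using $\gamma=-h/2$ and $s=h/2$. These rotations fall under case (a).

In all the rotations of an attempt, both new scaled heights have limits below $\sqrt r$. A line of kind $\theta$ that is not involved has limiting scaled heights $\sqrt r$. Its nodes can therefore be told apart and left alone, and they return to the ordinary band afterwards. The new nodes stay in the raised band during the attempt.

A successful attempt thus produces a *chain* of $a$ nodes. The lowest joins point $1$ of $A$ to $B$, and the others add points $2,\dots,a$. All their registers equal $\mathbf u$ at $\varepsilon=0$. By lemma A.3, all but the lowest have learnt $|B|$.

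The new registers are obtained from those of $A$ and $v$ by a matrix over $\mathcal O$ that depends only on $a$ and $|B|$. Its determinant has order one, since the first multiplier is $\varepsilon$ and the others are units. If $B$ is a point, the chain has the form of a line with carrier $\mathbf u$.

*Round $\nu$.* Go through the standard kinds $\theta$ in decreasing order of size. For each kind, reserve time for three stages.

1. The untreated node of squared height $\nu$, if still present, makes an attempt on $\theta$. On success, call its children $A$ and $B$ as above, and move the chain to the waiting band. Otherwise the next two stages are idle.

2. For $k=1,\dots,a$ in turn, chain node $k$ makes attempts on all kinds until one succeeds. A node that has learnt that $|B|=1$ makes none. The other nodes discard the value of $|B|$, so the step number determines their tags.

   If $B$ is a line, the children of chain node $k$ are that line, as enlarged so far, and point $k$ of $A$. Exactly one attempt succeeds. It adds the point to the line and preserves the line's carrier. The enlarged line returns to the ordinary band, with a nonstandard kind recording its present size and the original kind of $B$.

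   If $B$ is a point, every attempt of chain node $1$ fails, which tells that node that $|B|=1$. The chain is then tagged as a line of a nonstandard kind.

3. Convert the resulting line on $A\cup B$ to standard form by lemma A.5.

If stage 1 fails for every $\theta$, both children are points. The node is then already a standard line with $r=\nu$, and it only changes its tag.

We verify the hypotheses of lemma A.5 in stage 3. Take for $\mathbf Y$ the original differences used in (8) for $A$ and $B$, together with the original offset between them. This is a basis of the formal differences on $A\cup B$.

The step number gives the kind of $A$. The kind of the new line gives the original kind of $B$, or the fact that $B$ was a point. These data determine the matrix $\mathbf K$ and the order of the points. All rows of $\mathbf K(0)$ represent the carrier, which is that of $B$, or that of $A$ if $B$ was a point.

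The determinant starts with order $(a-2)+\max(|B|-2,0)$. It gains one in each of at most $a+1$ successful attempts, so its order is at most $2N$. The permutation in lemma A.5 does not depend on $\mathbf K'$, so we may take $\mathbf K'$ to be (8) for the final order of the points.

It remains to check (9). A two-point line is the target of a successful attempt only in stage 1, or for $k=1$ in stage 2. In both situations it is standard.

In stage 1, the decreasing order of sizes ensures that $|B|\le2$. The register of $v$ is its original offset. Writing $A=\{1,2\}$, we have
$$2\langle\mathbf p_v(0),\mathbf u\rangle=\frac1{|B|}\sum_{l\in B}(d_{1l}-d_{2l}),$$
which is nonzero by (G2).

In stage 2, the two vectors in (9) are, up to sign, the carriers of $A$ and $B$. They involve four different points, and
$$2\langle\mathbf x_j-\mathbf x_i,\ \mathbf x_l-\mathbf x_k\rangle=d_{il}+d_{jk}-d_{ik}-d_{jl}$$
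is again nonzero by (G2).

The loops are nested to bounded depth and have polynomial length. Each step uses polynomially many thresholds. ∎

### A.5. Running the circuit

*Proof of theorem A.1.* Apply lemma A.6 and number the points along the resulting line. The rule may be evaluated in this order. Add polynomially many gates so that the circuit also outputs, in binary, the integers
$$o_k=k\,y_{k+1}-(y_1+\dots+y_k),\qquad 1\le k<N.$$
Each of these has $O(\log N)$ bits. Number the gates $m=1,2,\dots$ so that wires run forwards.

*Memory.* All registers will carry a common factor $e^{\varepsilon^3\mu}$, where $\mu=\sum_mn_m4^{-m}$. For a gate not yet evaluated, $n_m\in\{0,1,2\}$ counts its input wires found so far to carry a $1$. For an evaluated gate, $n_m=0$. Initially $\mu=0$. The common factor is preserved by the operations of lemma A.4.

*Input.* Take each pair $l<l'$ in turn, and let $\mathbf e=\mathbf x_l-\mathbf x_{l'}$. By the last sentence of lemma A.5, we can bring the registers to the form
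$$\mathbf p_k=e^{\varepsilon^3\mu}(\mathbf u+\varepsilon\mathbf f_k),\qquad\mathbf f_1=\mathbf e,\quad\mathbf f_k=\mathbf e+\pi\mathbf e_k\ \ (k\ge2).$$
Indeed, the matrix $\mathbf U'(0)$ of this form has the formally independent rows $\mathbf u,\pi\mathbf e_2,\dots,\pi\mathbf e_n$, so the determinant has order $n-1$. By (5),

$$(\varepsilon^{4\tau_k}\ell_k)^2=r+2\varepsilon\langle\mathbf u,\mathbf f_k\rangle+\varepsilon^2\|\mathbf f_k\|^2+2r\varepsilon^3\mu+O(\varepsilon^4). \tag{10}$$

All inner products among $\mathbf u,\mathbf e,\mathbf e_k$ lie in $\frac12\mathbb Z\cap[-M,M]$. So the pair $(\langle\mathbf u,\mathbf f_k\rangle,\|\mathbf f_k\|^2)$ has polynomially many possible values. Since $0\le\mu<1$, thresholds separate them when $\varepsilon$ is small.

For $k\ge2$,
$$\|\mathbf f_k\|^2=d_{ll'}+2\pi\langle\mathbf e,\mathbf e_k\rangle+\pi^2\|\mathbf e_k\|^2,$$
and this determines $d_{ll'}$ because $\pi$ is transcendental. Also $\|\mathbf f_1\|^2=d_{ll'}$. Thus every node reads the same integer $d_{ll'}$. All nodes multiply their registers by the same factor, which adds $4^{-m}$ to $\mu$ for each wire running from a nonzero bit of $d_{ll'}$ to gate $m$.

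*Evaluation.* Keep the last form of the registers. For each possible value of the first three terms of (10), further thresholds compare $\mu$ with prescribed constants.

When gate $m$ is due, all earlier digits of $\mu$ are zero, and the later ones contribute at most $\frac23 4^{-m}$. Comparison with $\frac56 4^{-m}$ and $\frac{11}6 4^{-m}$ therefore gives every node the digit $n_m$, and hence the value of the gate. A common factor erases that digit. If the value is $1$, the factor also increments the digits of the gates it feeds, once for each wire.

Node $k$ copies the bits of $o_k$ into its tag as they are computed. This multiplies the number of tags by a polynomial.

*Output.* In the last step, node $k$ multiplies its offset by $\varepsilon^{4\tau_k}o_k/(k\sqrt r)$. The result is $(o_k/k)\hat{\mathbf u}+O(\varepsilon)$, where $\hat{\mathbf u}=\mathbf u/\sqrt r$. The vectors $(o_k/k)\hat{\mathbf u}$ are the offsets of the points $y_i\hat{\mathbf u}$ on this tree. By (3), point $i$ ends at $y_i\hat{\mathbf u}+O(\varepsilon)$, up to a common translation.

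The size of the program is polynomial and independent of $\varepsilon$. Only finitely many datasets, power series and strict comparisons are involved, so one sufficiently small $\varepsilon$ serves for all of them. ∎

## B. Remaining proofs

*General position.* As polynomials in the coordinates, the $d_{ij}$ are linearly independent. A coincidence of points or a failure of (G2) is therefore the vanishing of one of $O(N^4)$ nonzero quadratics. Each vanishes with probability at most $2/L$, by the Schwartz–Zippel lemma [13].

Next, fix everything except the first coordinate of one point $i$. The values of this coordinate for which the distances are distinct split into $O(N^3)$ intervals on which the tree is constant. On each interval, each of the fewer than $N$ offsets above $i$ is a nonconstant affine function, so it vanishes at most once. Summing over $i$, the probability that (G2) holds and (G3) fails is $O(N^5/L)$. ∎

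*Proof of corollary 2.* Symmetrise the law of the distance matrix over reorderings of the points. For each partition $Q$, approximate the indicator of $\{F=Q\}$ in $L^1$ of this law by a continuous function $f_Q$. Averaging over reorderings makes the family $(f_Q)$ equivariant without increasing the total error.

Let $F'$ return $Q$ if it is the only partition with $f_Q>1/2$, and a single cluster otherwise. With probability as close to one as we wish, every $f_Q$ is within $1/4$ of its indicator at $\mathbf X$. In that event $F'$ equals $F(\mathbf X)$ on a neighbourhood of $\mathbf X$.

Almost surely, the points are distinct and (G2) and (G3) hold throughout a neighbourhood of $\mathbf X$. Take a fine grid, use its spacing as the unit of length, and then take $M$ large. With probability at least $1-\delta$, the rounded dataset lies in $\mathcal X(N,M)$ and $F'$ maps it to $F(\mathbf X)$. On this finite class $F'$ is computed by a circuit, so theorem 1 applies.

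Finally, replace $\phi$ by a Bernstein polynomial $\tilde\phi$ of high degree. It is admissible, because its values are averages of values of $\phi$, with positive weight on $\phi(0)$ whenever $\lambda<1$. The matrix $\mathbf D^{1/2}\mathbf P\mathbf D^{-1/2}$ is symmetric with spectrum in $[0,1]$, so
$$\|\tilde\phi(\mathbf P)-\phi(\mathbf P)\|_2\le\sqrt N\max_{[0,1]}|\tilde\phi-\phi|.$$
The first $T+2$ iterates therefore change arbitrarily little. The algorithm still stops at iteration $T+1$ or $T+2$, with the same partition. ∎

*Proof of proposition 3.* Let $\mathbf Q_\sigma$ be the action of $\mathbf P$, by right multiplication, on the two-dimensional space of row vectors with zero sum. On this space $\psi(\mathbf P)$ acts as some $\mathbf Z\in V_\sigma=\operatorname{span}\{\mathbf I,\mathbf Q_\sigma\}$. Put $\mathbf a=(1,0,-1)$.

Since the points are not collinear, $\operatorname{diam}\tilde{\mathbf X}$ is comparable to $\|\mathbf Z\|$, and $\|\tilde{\mathbf x}_1-\tilde{\mathbf x}_3\|$ is comparable to $\|\mathbf{aZ}\|$. The constants depend only on $\mathbf X$. The second entry of $\mathbf{aQ}_\sigma$ is
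$$\frac{w_{12}}{1+w_{12}+w_{13}}-\frac{w_{23}}{1+w_{23}+w_{13}}>0.$$
Hence $V_\sigma$ is a plane, and $\mathbf Z\mapsto\mathbf{aZ}$ is injective on it.

As $\sigma\to0$, $(\mathbf Q_\sigma-\mathbf I)/w_{12}$ converges to a map for which the corresponding entry is $1$. As $\sigma\to\infty$, $\sigma^2\mathbf Q_\sigma$ converges to a map for which it is $(d_{23}-d_{12})/9$. So the planes $V_\sigma$ extend continuously to $\sigma\in[0,\infty]$, and injectivity holds at both ends. By compactness, $\|\mathbf{aZ}\|/\|\mathbf Z\|$ is bounded below by a positive constant over all $\sigma$ and all nonzero $\mathbf Z\in V_\sigma$. ∎

## References

[1] A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.

[2] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: Consistency results. arXiv:2202.09023, 2022.

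[3] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. In *ICML*, 2006.

[4] M. Á. Carreira-Perpiñán. Generalised blurring mean-shift algorithms for nonparametric clustering. In *CVPR*, 2008.

[5] B. Chazelle. Diffusive influence systems. *SIAM J. Computing*, 44(5), 2015.

[6] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. *Ann. Inst. Statist. Math.*, 67, 2015.

[7] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI*, 17(8):790–799, 1995.

[8] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Info. Theory*, 21(1):32–40, 1975.

[10] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos. Looped transformers as programmable computers. In *ICML*, 2023.

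[11] S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

[12] F. Murtagh. The Haar wavelet transform of a dendrogram. *J. Classification*, 24, 2007.

[13] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.

[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Computer and System Sciences*, 50(1):132–150, 1995.

[15] G. Taubin. A signal processing approach to fair surface design. In *SIGGRAPH*, pages 351–358, 1995.

[16] X. Wang and M. Zhang. How powerful are spectral graph neural networks. In *ICML*, 2022.

[17] R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.
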